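# A short proof of the complexity results for the transportation problem with exclusionary side constraints

Claude

*Autonomous unpublished manuscript*

#### Abstract

Goossens and Spieksma classified two special cases of the Transportation Problem with Exclusionary Side Constraints (TPESC). With common exclusionary sets, the problem is NP-complete but solvable in pseudo-polynomial time for two demand nodes, and strongly NP-complete for three. With a single exclusionary set and two demand nodes, it has no polynomial-time constant-factor approximation unless P = NP. We give a simpler, self-contained proof of this classification. One observation about excluded pairs yields the first two statements, and one reduction with unit supplies yields the last two.

Keywords: Transportation problem; Exclusionary side constraints; Complexity

## 1 Introduction

In the ordinary transportation problem, items must be shipped as cheaply as possible from supply nodes to demand nodes. In the variant with exclusionary side constraints, each demand node also lists pairs of supply nodes that may not both serve it.

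This variant goes back to Cao [1], who used it to model the stacking of containers. Branch-and-bound algorithms appear in [1] and in Sun [11]. Goossens and Spieksma [6] determined its complexity. Later work treats the Red-Blue transportation problem [12] and conflicts on both the supply and the demand side [2].

The proof in [6] consists of three reductions, from Even-Odd Partitioning, Graph 3-colorability and Independent Set, and an algorithm derived through two integer programs. Our purpose is to reach the same conclusions with less.

### 1.1 Problem Statement

An instance has supply nodes $i\in S$ with integer supplies $s_i$, demand nodes $j\in D$ with integer demands $d_j\ge 0$, and integer unit costs $c_{ij}\ge0$. Total supply equals total demand. Nodes without supply can be deleted, so we assume $s_i>0$. For $X\subseteq S$ we write $s(X)=\sum_{i\in X}s_i$. Each $j\in D$ has an *exclusionary set* $F_j$ of pairs of distinct supply nodes.

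A *plan* is a matrix $x\ge0$ with row sums $s_i$ and column sums $d_j$, and its cost is $\sum_{i,j} c_{ij}x_{ij}$. Node $i$ *serves* $j$ if $x_{ij}>0$. The plan is *feasible* if no $j$ is served by both members of a pair in $F_j$. TPESC asks for a cheapest feasible plan. Our proofs are valid whether or not $x$ is required to be integral.

The decision version, which asks for a feasible plan within a given budget, is in NP. Indeed, we can guess the arcs $(i,j)$ in use, check the exclusions, and solve the ordinary transportation problem on those arcs. That problem is solvable in polynomial time, and it has an integral optimum whenever it is feasible [10].

### 1.2 Our results

We prove all four theorems of [6], with the same numbering. The exclusionary sets are *common* if all $F_j$ are equal, and there is a *single* exclusionary set if only one $F_j$ is nonempty.

- With common sets and $|D|=2$, TPESC is NP-complete (Theorem 2.1) and solvable in pseudo-polynomial time (Theorem 2.2).
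- With common sets and $|D|=3$, it is strongly NP-complete (Theorem 2.3).
- With a single set and $|D|=2$, it has no polynomial-time constant-factor approximation unless P = NP (Theorem 3.1).

The only hardness results we use are the NP-completeness of Subset Sum and of Graph 3-colorability [3]. There are three simplifications.

First, Theorems 2.3 and 3.1 come from the same reduction. It needs neither the edge nodes nor the dummy node used for Theorem 2.3 in [6], and all its supplies equal 1. The proof of Theorem 3.1 in [6] is already very short, and we do not claim to shorten it in isolation. The saving is that this theorem no longer needs a reduction of its own.

Second, the algorithm is a single recurrence, with no integer programs and no case distinction between components. It also handles supply nodes that occur in no pair, which the argument in [6] overlooks.

Third, Theorem 2.1 no longer depends on the hardness of Even-Odd Partitioning.

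The ingredients are not new. Lemma 1 and the decomposition into components are in [6], and the same decomposition is used in two-machine scheduling [7]. Encoding a number as the difference within a pair is the device of Garey, Tarjan and Wilfong [4]. Lemma 2 combines the classical translation of colorings into independent sets, due to Plesnevič and Vizing [8] (see also [5, Section 4.3]), with Sabidussi's cyclic coloring of a Cartesian product [9]. Our contribution is to arrange these ingredients into a shorter proof. All comparisons are with the preprint version of [6]; we did not have access to the text of the journal version.

## 2 TPESC with common exclusionary sets

Common exclusionary sets arise in procurement under total quantity discounts [6]. Throughout this section $F_j=F$ for every $j\in D$. We start with $D=\{1,2\}$.

**Lemma 1** *Let $D=\{1,2\}$ and $F_1=F_2=F$. A plan is feasible if and only if, in every pair of $F$, one member sends its whole supply to node 1 and the other sends its whole supply to node 2.*

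**Proof.** In a feasible plan, the two members serve disjoint nonempty subsets of $\{1,2\}$. The converse is immediate. ∎

**Theorem 2.1** *With common exclusionary sets and $|D|=2$, TPESC is NP-complete.*

**Proof.** We reduce from the following problem.

**Subset Sum**
Input: positive integers $a_1,\dots,a_n$ and $T\le\sum_i a_i$.
Question: is there a set $I\subseteq\{1,\dots,n\}$ with $\sum_{i\in I}a_i=T$?

For each $i$, create an excluded pair of nodes with supplies $a_i+1$ and $1$. Let $d_1=n+T$, let $d_2$ be the remaining supply, and let all costs be zero. By Lemma 1, the exclusions leave just one choice, namely the set $I$ of pairs whose larger member serves node 1. That node then receives $n+\sum_{i\in I}a_i$ items. So a feasible plan exists exactly when $\sum_{i\in I}a_i=T$ for some $I$. ∎

Lemma 1 also gives the algorithm. If the graph $(S,F)$ has an odd cycle, the lemma shows that no plan is feasible. Otherwise, let $S_0$ be the set of isolated vertices, and let $(P_q,Q_q)$, $q=1,\dots,m$, be the bipartitions of the other components. By the lemma, a plan is feasible exactly when, for each $q$, one of $P_q,Q_q$ ships everything to node 1 and the other ships everything to node 2.

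Since $x_{i2}=s_i-x_{i1}$, both demands are met exactly when $\sum_i x_{i1}=d_1$. Up to an additive constant, the cost is $\sum_i\gamma_i x_{i1}$, where $\gamma_i=c_{i1}-c_{i2}$. Let $f_q(z)$ be the least contribution to this sum from $S_0$ and the first $q$ components, given that together they send $z$ items to node 1. Put $f_q(z)=\infty$ if this is impossible, in particular if $z<0$.

The nodes of $S_0$ are unrestricted. Hence $f_0(z)$ is obtained by taking $z$ items from them in nondecreasing order of $\gamma_i$, since replacing any amount by an equal amount with smaller $\gamma_i$ lowers the cost. For $q\ge1$, choosing the side that serves node 1 gives

$$
f_q(z)=\min_{X\in\{P_q,\,Q_q\}}\Big(f_{q-1}\big(z-s(X)\big)+\sum_{i\in X}\gamma_i s_i\Big). \tag{1}
$$

We tabulate these values for $z=0,\dots,d_1$. The instance is feasible exactly when $f_m(d_1)<\infty$, and in that case tracing back from $f_m(d_1)$ yields an optimal plan, which is integral. After one graph search and one sort, each entry takes a constant number of arithmetic operations. This proves the next theorem.

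**Theorem 2.2** *With common exclusionary sets and $|D|=2$, TPESC is solvable in pseudo-polynomial time, using $O\big(|F|+|S|\log|S|+(m+1)(d_1+1)\big)$ arithmetic operations.*

**Remark.** Let $L_q=\sum_{r\le q}\min\{s(P_r),s(Q_r)\}$ and $B=d_1-L_m$. Only the entries with $L_q\le z\le L_q+B$ are needed in (1), which recovers the table size of [6]. The formulation there never splits a supply, and this is not justified for nodes of $S_0$. For example, take supplies $1,1,2$, with only the first two nodes forming a pair, and $d_1=d_2=2$. Feasible plans exist, and all of them split the third supply.

For the remaining two theorems we reduce from the following problem.

**Graph 3-colorability**
Input: a graph $G=(V,E)$ with $n\ge1$ vertices.
Question: is there a *proper coloring*, that is, a map $\varphi:V\to\mathbb Z_3$ with $\varphi(u)\ne\varphi(v)$ for all $uv\in E$?

Take $S=V\times\mathbb Z_3$, with all supplies equal to 1. Let $F$ consist of the pairs

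$$
\{(v,a),(v,b)\}\quad(v\in V,\ a\ne b)\qquad\text{and}\qquad\{(u,a),(v,a)\}\quad(uv\in E,\ a\in\mathbb Z_3). \tag{2}
$$

Thus $(S,F)$ is the Cartesian product of $G$ with a triangle. A subset of $S$ is *independent* if it contains no pair of $F$.

**Lemma 2** *(a) If $G$ is 3-colorable, then $S$ can be partitioned into three independent sets of size $n$.*

*(b) If $S$ has an independent subset of size at least $n$, then $G$ is 3-colorable.*

**Proof.** For $\varphi:V\to\mathbb Z_3$, put $X_\varphi=\{(v,\varphi(v)):v\in V\}$. By (2), this set is independent exactly when $\varphi$ is proper.

(a) If $\varphi$ is proper, so are $\varphi+1$ and $\varphi+2$. The sets $X_\varphi$, $X_{\varphi+1}$, $X_{\varphi+2}$ partition $S$.

(b) An independent set has at most one element $(v,a)$ for each $v$. If its size is at least $n$, it therefore equals some $X_\varphi$, and $\varphi$ is proper. ∎

**Theorem 2.3** *With common exclusionary sets and $|D|=3$, TPESC is strongly NP-complete, even if all supplies equal 1 and all demands are equal.*

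**Proof.** Add three demand nodes, each with demand $n$ and exclusionary set $F$, and let all costs be zero. If $G$ is 3-colorable, sending the three sets of Lemma 2(a) to the three demand nodes is a feasible plan. Conversely, in a feasible plan the nodes serving demand node 1 are independent. There are at least $n$ of them, because each supplies at most one item. So $G$ is 3-colorable by Lemma 2(b). No number in the instance exceeds $n$, so the hardness is strong. ∎

## 3 TPESC with a single exclusionary set

A single exclusionary set models a firm that uses both a public warehouse with storage restrictions and a private one without them [6]. This case needs no new construction, because the converse direction in the last proof looked only at demand node 1.

**Theorem 3.1** *Unless P = NP, TPESC with a single exclusionary set has no polynomial-time constant-factor approximation algorithm, even if $|D|=2$ and all supplies equal 1.*

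**Proof.** In the instance of Theorem 2.3, merge demand nodes 2 and 3 into one node with demand $2n$ and no exclusions. A feasible plan remains feasible after merging, and demand node 1 is unchanged. So the new instance is again feasible exactly when $G$ is 3-colorable. An approximation algorithm returns a feasible plan whenever one exists. Running it for its polynomial time bound and checking the output would therefore decide Graph 3-colorability. ∎

**Remark.** A standard penalty node shows that no constant ratio $\rho$ is achievable (unless P = NP) even when all costs are positive and a feasible plan is given. Add a supply node $p$ with supply $n$ that occurs in no pair, and raise $d_2$ to $3n$. Let $c_{p1}$ be an integer exceeding $4n\rho$, and let all other costs be 1. Sending the supply of $p$ to node 1 and everything else to node 2 is feasible. If $G$ is 3-colorable, the optimum is $4n$ by Lemma 2(a). If it is not, Lemma 2(b) forces $x_{p1}\ge1$, so every feasible plan costs more than $4n\rho$.
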